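# A short proof of the consistency of the mean-shift algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Arias-Castro, Mason and Pelletier (2016a) proved that the mean-shift path with step size $a$ and bandwidth $h$ stays within $O((a+h^2)^\delta)$ of the corresponding gradient line of the density, uniformly in time, for some $\delta<1/2$. We give a short proof that uses only calculus, Bernstein's inequality and the Borel–Cantelli lemma. It works under weaker assumptions and replaces $\delta$ by 1.

**Keywords:** mean-shift, gradient lines, kernel density estimation, Euler scheme, differential inequalities.

## 1. Introduction

The mean-shift algorithm of Fukunaga and Hostetler (1975) assigns a point to a cluster by letting it climb an estimate of the density. Let $X_1,X_2,\dots$ be independent with density $f$ on $\mathbb R^d$. Given a kernel $\Phi$, a bandwidth $h>0$, a step size $a>0$ and a starting point $\hat x_0=x_0$, the algorithm computes

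$$\hat x_{\ell+1}=\hat x_\ell+a\,\frac{\nabla\hat f(\hat x_\ell)}{\hat f(\hat x_\ell)},\qquad \hat f(z):=\frac1{nh^d}\sum_{i=1}^n\Phi\Big(\frac{z-X_i}{h}\Big).\tag{1}$$

Let $\hat x_a(t)$ be the piecewise linear path that visits $\hat x_\ell$ at time $\ell a$. Its target is the gradient line of $f$ from $x_0$, parametrized so that $x'=\nabla f(x)/f(x)$.

Suppose that this line ends at a point where the Hessian of $f$ has its eigenvalues in $(-\overline\nu,-\underline\nu)$, with $0<\underline\nu<\overline\nu$. The main theorem of Arias-Castro, Mason and Pelletier (2016a, Theorem 3), a paper we cite as AMP, states that if $h\to0$ and $nh^{d+6}/\log n\to\infty$, then under smoothness conditions, almost surely for large $n$,

$$\sup_{t\ge0}\|\hat x_a(t)-x(t)\|\le C(a+h^2)^\delta,\qquad \delta=\frac{\underline\nu}{\underline\nu+\overline\nu}.\tag{2}$$

The parametrization of $x$ and the smallness of $a$ are implicit there; see Remark 1.

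The proof in AMP passes through a third curve, the gradient line of the estimate. It must therefore locate a mode of $\hat f$, control three derivatives of $\hat f$, and show that the curves approach their endpoints exponentially fast. The exponent $\delta$ comes from balancing a bound for small times against a bound for large times. One step was repaired in Arias-Castro et al. (2016b).

In later work, Arias-Castro and Qiao (2022, Theorem 3.1) show that a broad class of hill-climbing algorithms reach the correct mode. They follow the iterates until they come near the mode and then argue locally. Arias-Castro and Qiao (2026), building on Koltchinskii et al. (2007), obtain a limit law for the estimated line on bounded time intervals.

We compare $\hat x_a$ directly with $x$. The path $\hat x_a$ solves the differential equation of $x$ up to a small error in the velocity. That equation can amplify errors only for a bounded time, after which it damps them. So the distance between the two curves never reaches a barrier that grows for a bounded time and is then constant. Checking this takes one derivative at one instant. The flow, the modes and the higher derivatives of $\hat f$ play no role. What remains is to estimate $f$ and $\nabla f$ on a compact set, for which a union bound replaces the empirical process theory used in AMP.

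Section 2 states the deterministic bound and describes its origins in numerical analysis. Section 3 states the consistency theorem. Section 4 contains the proofs, which use no result from AMP.

## 2. Main results

We write $\|\cdot\|$ for the Euclidean and operator norms, $\bar B(z,r)$ for a closed ball, and $H_g$ for the Hessian of $g$.

Let $g$ be $C^2$ on an open set $U\subset\mathbb R^d$. A *flow line* of $g$ from $x_0$ is a curve $x:[0,\infty)\to U$ with $x'=\nabla g(x)$ and $x(0)=x_0$. It *ends at* $x^\star\in U$ if $x(t)\to x^\star$. In that case the set

$$\Gamma=\{x(t):t\ge0\}\cup\{x^\star\}$$

is compact, and $\nabla g(x^\star)=\lim_{t\to\infty}[x(t+1)-x(t)]=0$. We call $x^\star$ a *nondegenerate mode* if $H_g(x^\star)$ is negative definite.

For any map $V:\mathbb R^d\to\mathbb R^d$ and $a>0$, the *Euler polygon* of $V$ is defined by $y(0)=x_0$ and

$$y(t)=y(\ell a)+(t-\ell a)\,V(y(\ell a)),\qquad \ell a\le t\le(\ell+1)a,\quad \ell=0,1,\dots\tag{3}$$

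**Theorem 1 (Gradient ascent with an inexact gradient)** *Let $g$ be $C^2$ on $U$, and let $x$ be a flow line of $g$ from $x_0$ that ends at a nondegenerate mode. Let $S\subset U$ be a compact neighborhood of $\Gamma$. There are constants $A,C>0$, depending only on $(g,x_0,S)$, with the following property. If*

$$\eta:=\sup_{z\in S}\|V(z)-\nabla g(z)\|$$

*satisfies $a+\eta\le A$, then the polygon (3) stays in $S$ and*

$$\sup_{t\ge0}\|y(t)-x(t)\|\le C(a+\eta).\tag{4}$$

The map $V$ need not be a gradient, or even continuous.

The principle behind Theorem 1 is classical, and we claim no novelty for it. Bounding the error of an approximate solution through its velocity error and a one-sided Lipschitz constant goes back to Dahlquist and Lozinskii. See Hairer et al. (1993, Sec. I.10), which also presents the comparison method for differential inequalities that we use. That contraction near a stable equilibrium gives error bounds uniform in time is the idea of Stetter (1973, Sec. 3.5) and Sanz-Serna and Stuart (1992). Banasiak (2019) obtains uniform bounds for perturbed equations from logarithmic norms, and Li and Giessing (2026, Proposition 1) use the same differential inequality for empirical gradient flows under strong convexity. Our contribution is to observe that one application of this principle, with an explicit barrier, replaces the whole deterministic analysis behind (2).

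Theorem 1 is the only deterministic result we need. For completeness, we also record how the same argument gives the other deterministic conclusions of AMP.

**Proposition 1** *(i) In the setting of Theorem 1, let $V$ be locally Lipschitz with $\eta\le A$. Then the solution of $y'=V(y)$, $y(0)=x_0$, exists for all $t\ge0$, and $\sup_t\|y(t)-x(t)\|\le C\eta$.*

*(ii) Let $g$ be $C^2$ on $\mathbb R^d$, and let its flow line from $x_0$ end at a local maximum $x^\star$ that is an isolated critical point. If $V=\nabla g$ and $a$ is small enough, the polygon (3) satisfies $y(\ell a)\to x^\star$ as $\ell\to\infty$.*

These statements give Theorems 1 and 2 and Corollary 1 of AMP with exponent 1, assuming only that the gradients are close. The set $S$ used there is a compact neighborhood of $\Gamma$ under the tacit assumptions $f(x_0)>0$ and $x_0\ne x^\star$.

AMP state (ii) for any local maximum, but their proof assumes nondegeneracy, and some condition is needed. For $g(p,q)=-e^pq^2$ and $x_0=(0,1)$, the flow conserves $4p-q^2$ and ends at the maximum $(-1/4,0)$. Each Euler step lowers $4p-q^2$ by the square of the increment of $q$, so the iterates cannot have the same limit.

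## 3. Estimating the gradient lines of a density

We make the following assumptions.

**(F)** The density $f$ is $C^3$, and $f$ and its derivatives up to order 3 are bounded.

**(K)** The kernel $\Phi$ is nonnegative and $C^2$, it is bounded together with its derivatives up to order 2, $\nabla\Phi$ is integrable, and

$$\int\Phi(u)\,du=1,\qquad\int u\,\Phi(u)\,du=0,\qquad\int\|u\|^2\Phi(u)\,du<\infty.$$

**(H)** The sequence of bandwidths $h=h_n$ satisfies

$$\rho_n:=h^2+\sqrt{\frac{\log n}{nh^{d+2}}}\longrightarrow0.$$

Condition (F) is that of AMP, while (K) and (H) are weaker than their conditions. Indeed, their kernels satisfy the same moment conditions and have continuous derivatives up to order 3 that vanish at infinity. They are also products of univariate densities with integrable derivatives, so $\nabla\Phi$ is integrable.

The following estimate is standard, as is the discretization argument by which we prove it. Giné and Guillou (2002) and Einmahl and Mason (2005) give much finer results of this kind.

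**Lemma 1** *Assume (F), (K) and (H), and let $S$ be compact. There is a nonrandom constant $C$ such that, almost surely, for all large $n$,*

$$\sup_{z\in S}\Big(|\hat f(z)-f(z)|+\|\nabla\hat f(z)-\nabla f(z)\|\Big)\le C\rho_n.$$

Let $\gamma$ be the flow line of $f$ from a point $x_0$ with $f(x_0)>0$. Since $f\circ\gamma$ is nondecreasing, $\theta(s)=\int_0^sf(\gamma(w))\,dw$ is a $C^1$ bijection of $[0,\infty)$ with $\theta'\ge f(x_0)$. By the chain rule,

$$x:=\gamma\circ\theta^{-1}\quad\text{satisfies}\quad x'=\frac{\nabla f(x)}{f(x)}=\nabla\log f(x).\tag{5}$$

Thus $x$ is the same gradient line, traveled at the speed that corresponds to (1).

**Theorem 2 (Consistency of mean-shift)** *Assume (F), (K) and (H). Suppose that $f(x_0)>0$ and that the flow line of $f$ from $x_0$ ends at a nondegenerate mode. Parametrize this line as in (5). There are nonrandom constants $A,C>0$ such that, almost surely, for all large $n$ and simultaneously for all $0<a\le A$, the iteration (1) is well defined and*

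$$\sup_{t\ge0}\|\hat x_a(t)-x(t)\|\le C\left(a+h^2+\sqrt{\frac{\log n}{nh^{d+2}}}\right).\tag{6}$$

This contains (2). If $h\to0$ and $nh^{d+6}/\log n\to\infty$, the square root is $o(h^2)$. Taking $A\le1/2$, we also have $a+h^2\le(a+h^2)^\delta$ for large $n$.

With $h=(\log n/n)^{1/(d+6)}$ and $a\le h^2$, the rate in (6) is $(\log n/n)^{2/(d+6)}$, whereas the exponent obtained from (2) is $2\delta/(d+6)$. The same proof, with $g=f$ and $V=\nabla\hat f$, bounds the distance between $\gamma$ and the Euler polygon of $\nabla\hat f$ by the right-hand side of (6).

**Remark 1** Theorem 3 of AMP speaks of the flow line of $f$ and of $a>0$. Its proof is carried out for $\log f$, and rests on their Theorem 1, which requires $a$ to be small. We have made both points explicit because the statement is false without them. Take $d=1$, $f(z)=\frac{315}{256}(1-z^2)_+^4$, $x_0=1/2$ and the Gaussian kernel.

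- Since $f(x_0)\ne1$ and $f'(x_0)\neq0$, we have $x'(0)\ne\gamma'(0)$. By (6), the path $\hat x_a$ converges to $x$ as $a\to0$ and $n\to\infty$, so it does not converge to $\gamma$ as a function of time.
- For $a=1$, Lemma 1 gives $\hat x_1\to1/2-16/3$ almost surely. A step of (1) maps $z$ to $z+(M(z)-z)/h^2$, where $M(z)\in[-1,1]$ is a weighted mean of the data. When $|z|\ge2$ and $h^2\le1/6$, this at least doubles $|z|$. The path is therefore unbounded for large $n$.

## 4. Proofs

Sections 4.1–4.3 form the complete proof of Theorem 2. Section 4.4 proves Proposition 1.

### 4.1 Proof of Theorem 1

Choose $r,\nu>0$ such that $S$ contains every point within distance $2r$ of $\Gamma$, and $H_g\preceq-\nu I$ on $\bar B(x^\star,2r)$. Choose $T>0$ such that $\|x(t)-x^\star\|\le r$ for $t\ge T$. Let $\kappa$ bound $\|\nabla g\|$ and $\|H_g\|$ on $S$.

If $\|z-x(t)\|\le r$, the segment from $x(t)$ to $z$ lies in $S$, and for $t>T$ it lies in $\bar B(x^\star,2r)$. Integrating $H_g$ along it gives

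$$\big\langle z-x(t),\,\nabla g(z)-\nabla g(x(t))\big\rangle\le\lambda(t)\|z-x(t)\|^2,\qquad\lambda(t):=\begin{cases}\kappa,&t\le T,\\-\nu,&t>T.\end{cases}\tag{7}$$

All time derivatives below are left derivatives. Put $\epsilon=(\kappa+1)^2(a+\eta)$ and define the barrier

$$b(t)=\frac{2\epsilon}{\nu}\,e^{(\kappa+\nu)\min(t,T)},\qquad\text{so that}\qquad b'=(\lambda+\nu)\,b\ge\lambda b+2\epsilon.\tag{8}$$

Let $C=2\nu^{-1}(\kappa+1)^2e^{(\kappa+\nu)T}$ and $A=\min(1,r/C)$. If $a+\eta\le A$, then $b\le C(a+\eta)\le r$ at all times. Both assertions of the theorem therefore follow from the next claim.

**Claim.** *The distance $u(t)=\|y(t)-x(t)\|$ satisfies $u(t)<b(t)$ for all $t\ge0$.*

Suppose not. Since $u(0)=0<b(0)$, there is a first time $t>0$ with $u(t)=b(t)$. Up to this time $u\le r$, so $y([0,t])\subset S$.

Let $s$ be the largest multiple of $a$ strictly below $t$. Then $y'(t)=V(y(s))$, and the segment $y([s,t])$ lies in $S$ and has length at most $(\kappa+1)a$. Hence

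$$\|y'(t)-\nabla g(y(t))\|\le\eta+\|\nabla g(y(s))-\nabla g(y(t))\|\le\eta+\kappa(\kappa+1)a\le\epsilon.\tag{9}$$

As $u(t)=b(t)>0$, we may differentiate $u$ at $t$ from the left. By (7), (9) and (8),

$$u'(t)=\frac{\big\langle y(t)-x(t),\ y'(t)-\nabla g(x(t))\big\rangle}{u(t)}\le\lambda(t)\,b(t)+\epsilon<b'(t).$$

But $u-b$ is negative before $t$ and zero at $t$, so $u'(t)\ge b'(t)$. This is a contradiction. ∎

### 4.2 Proof of Lemma 1

We use Bernstein's inequality (van der Vaart and Wellner, 1996, Lemma 2.2.9): if $Z_1,\dots,Z_n$ are independent and centered, with $|Z_i|\le M$ and $\mathbb EZ_i^2\le v$, then for $\tau>0$,

$$\mathbb P\Big(\Big|\frac1n\sum_{i=1}^nZ_i\Big|>\tau\Big)\le2\exp\Big(-\frac{n\tau^2}{2v+2M\tau/3}\Big).\tag{10}$$

Let $D$ be the identity or a first-order partial derivative, and let $m\in\{0,1\}$ be its order. It suffices to bound $D\hat f-Df$ for each of these $d+1$ operators. We have

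$$D\hat f(z)=\frac1n\sum_{i=1}^nY_i(z),\qquad Y_i(z):=h^{-d-m}(D\Phi)\Big(\frac{z-X_i}h\Big).$$

**Bias.** Both $f$ and $\Phi$ are integrable with bounded gradient, so a derivative of the convolution $\mathbb E\hat f$ may be placed on either factor. Thus

$$\mathbb E\,D\hat f(z)=\int\Phi(u)\,Df(z-hu)\,du=Df(z)+O(h^2),$$

uniformly in $z$. The last step is Taylor's formula: $Df$ has bounded second derivatives, and $\Phi$ has mean zero and finite second moment.

**Fluctuation.** Take $n$ large enough that $h\le1$. A change of variables gives

$$\mathbb EY_i(z)^2\le h^{-d-2m}\|f\|_\infty\|D\Phi\|_\infty\|D\Phi\|_1.$$

Also, $D\Phi$ is bounded and Lipschitz. So for some $c=c(f,\Phi)>0$, the single number $v=c\,h^{-d-2}$ bounds $\mathbb EY_i(z)^2$, $|Y_i(z)|$ and the Lipschitz constant of $Y_i$. Put

$$\Delta=D\hat f-\mathbb E\,D\hat f,\qquad\tau=\sqrt{4(d+2)\,v\,\frac{\log n}{n}}=O(\rho_n).$$

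For large $n$ we have $\tau\le1$, and (10) with $M=2v$ gives, for every $z$,

$$\mathbb P(|\Delta(z)|>\tau)\le2e^{-n\tau^2/(4v)}=2n^{-d-2}.$$

Cover $S$ by $O(n^d)$ balls of radius $1/n$. By the union bound and the Borel–Cantelli lemma, almost surely, for all large $n$, we have $|\Delta|\le\tau$ at all their centers. Since $\Delta$ is $2v$-Lipschitz and $2v/n\le\tau^2\le\tau$, it follows that $\sup_S|\Delta|\le2\tau$. ∎

### 4.3 Proof of Theorem 2

Let $g=\log f$ on $U=\{f>0\}$. By (5), $x$ is a flow line of $g$. At its endpoint $\nabla f(x^\star)=0$, so $H_g(x^\star)=H_f(x^\star)/f(x^\star)$ is negative definite. Since $f\ge f(x_0)$ on $\Gamma$, there is a compact neighborhood $S$ of $\Gamma$ on which $f\ge f(x_0)/2$.

Set $V=\nabla\hat f/\hat f$ where $\hat f>0$, and $V=0$ elsewhere. By Lemma 1, almost surely, for all large $n$, we have $\hat f\ge f(x_0)/4$ on $S$ and

$$\eta=\sup_S\|V-\nabla g\|=\sup_S\frac{\|(\nabla\hat f-\nabla f)-(\hat f-f)\nabla g\|}{\hat f}\le C'\rho_n,$$

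with $C'$ nonrandom.

Let $A_1$ be the constant $A$ of Theorem 1. Once $C'\rho_n\le A_1/2$, that theorem applies to every $a\le A_1/2$. The Euler polygon of $V$ then stays in $S$, where $\hat f>0$. So (1) is well defined and this polygon is $\hat x_a$. The bound (4) now gives (6). ∎

### 4.4 Proof of Proposition 1

(i) If $\eta=0$, then $y=x$ by uniqueness. Otherwise, repeat Section 4.1 with $a=0$ on the maximal interval of existence of $y$. Inequality (9) is immediate because $y'=V(y)$. The bound follows on that interval. As $y$ stays in the compact set $S$, the interval is $[0,\infty)$.

(ii) The local maximum is strict, because nearby points with the same value would be critical. Choose $r$ such that $x^\star$ is the only critical point and the only maximizer of $g$ in $\bar B(x^\star,2r)$. Let $S$ be the closed $2r$-neighborhood of $\Gamma$, and let $\kappa$ be as in Section 4.1. Let $\mu<g(x^\star)$ be the maximum of $g$ on the shell $r\le\|z-x^\star\|\le2r$, and set

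$$W=\{z:\|z-x^\star\|<r,\ g(z)>\mu\}.$$

For $a\le\min(1,r)/\kappa$, a step from $z\in W$ has length at most $r$. By Taylor's formula it raises $g$ by at least $\frac a2\|\nabla g(z)\|^2$, so it lands in $W$. Hence, if some vertex $y(\ell a)$ lies in $W$, all later ones do, and $\sum_\ell\|\nabla g(y(\ell a))\|^2<\infty$. Every accumulation point of the vertices is then critical, and so equals $x^\star$.

It remains to reach $W$. Fix $T>0$ with $x(T)\in W$. On $[0,T]$, the argument of Section 4.1 with $\nu=1$ uses no assumption on $H_g(x^\star)$. For small $a$, it shows that $y([0,T])\subset S$ and $\|y(T)-x(T)\|=O(a)$. The last vertex before time $T$ is within $\kappa a$ of $y(T)$, so it lies in the open set $W$ when $a$ is small. ∎
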